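\documentclass{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lr}[2]{\llbracket {#1}; {#2} \rrbracket}
\newcommand{\ourparagraph}[1]{\smallskip\noindent\textbf{{#1}.}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large \bf Digital Goods Auctions with Independent Uniform Bids:\\ Privacy Analysis by Symmetry}

\bigskip
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\bigskip

\begin{abstract}
In a digital goods auction, a seller with unlimited stock collects private bids and announces the price that earns her the most.
Even when it is computed securely, this price helps an observer to guess the bids.
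For independent bids that are uniform on $\{1,\dots,m\}$, Ah-Fat and Huth showed that the min-entropy of one bid given the price is $\log 3+\cO(1/m)$ when there are three bidders.
Their proof identifies an optimal guess and then counts, case by case, the inputs on which it succeeds.
We give a proof of a few lines that needs neither step.
It uses only that the price is one of the bids and does not depend on their order.
In the same model, the argument also yields their exact two-party formula, and the value $\log n+\cO(1/m)$ for every fixed number $n$ of bidders, which proves their conjecture.
\end{abstract}

\section{Introduction}

Secure Multi-Party Computation (SMC) \cite{yao} lets a group of parties evaluate a function of their secrets while disclosing nothing beyond its value.
That value may itself say a good deal about the secrets.
One can measure how much by enumerating all possible inputs, but this is only feasible when the inputs are few.

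Ah-Fat and Huth \cite{auctions} addressed this problem for digital goods auctions with $n$ independent bids, each uniform on $\{1,\dots,m\}$.
They studied the conditional min-entropy $\HH(X\mid O)$ of one bid $X$ given the sales price $O$, and computed it exactly for $n=2$.
Their main theorem states that for $n=3$:
\[ \HH(X\mid O)=\log 3+\cO(1/m). \]
They conjectured that for every fixed $n$, this entropy tends to $\log n$ as $m$ grows.

Their three-party proof, which is the only earlier one that we know of, has three stages.
A substitution lemma shows that the price is an optimal guess for the bid.
The triples on which this guess is correct are then split according to four orderings, split further, and counted with floors and ceilings.
Finally, the resulting sums are estimated one by one, and their leading coefficients add up to $1/3$.

The purpose of this paper is to replace all three stages by one observation.
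Since the bidders play identical roles, the probability that a guess matches the targeted bid is $1/n$ times the expected number of bids that it matches.
The price always matches at least one bid, and no guess matches more than one unless two bids are tied.
For fixed $n$ and large $m$ ties are rare, so the best success probability is close to $1/n$.
Writing this down proves both theorems and both conjectures of \cite{auctions}, with explicit error terms and without using any earlier result.

Section~\ref{sec:related} reviews related works.
Sections~\ref{sec:back} and~\ref{sec:digital} define the privacy measure and the auction.
The whole argument is in Section~\ref{sec:bound}.
We read off the theorems for two and three parties in Section~\ref{sec:small}, and the conjectures in Section~\ref{sec:multi}.
Sections~\ref{sec:discu} and~\ref{sec:conclu} contain a discussion and a conclusion.

\section{Related Works}
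\label{sec:related}

Three lines of research are connected to this paper.

\ourparagraph{Secure Multi-Party Computation}
An entropy-based framework for the leakage caused by the output of a secure computation was proposed by Ah-Fat and Huth \cite{flow}.
Our model and the statements that we prove come from their paper on auctions \cite{auctions}, which already notes that the price is one of the bids.
Its two-party proof transposes part of the table of outputs, and is thus a precursor of our use of symmetry.
Other functions have been examined since: averages by Baccarini, Blanton and Zou \cite{salary}, and maxima and medians, in terms of mutual information, by Yu, Gundersen, Heusdens and Li \cite{aggregation}.

\ourparagraph{Quantitative Information Flow}
Conditional min-entropy reflects the best chance of finding a secret in a single attempt after an observation, as explained by Smith \cite{smith}.
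We rely on this standard reading of the definition, because it lets us bound all guessing strategies at once without knowing which one is best.

\ourparagraph{The Shuffle Model}
Jurado, Gonze, Alvim and Palamidessi \cite{shuffle} consider an attacker who sees uniformly distributed values in a random order and targets one of their owners.
They express his chance of success through the expected multiplicity of the most frequent value.
A symmetric function reveals no more than a shuffle does, so our upper bound is in substance this idea combined with the classical birthday estimate, and we claim no novelty for either.
What we add is that the price alone gives the attacker a matching lower bound, which makes any further study of the pricing rule unnecessary.
Both bounds are proved from scratch below.

\section{Background}
\label{sec:back}

Let $n$ and $m$ be positive integers and write $\lr{1}{m}=\{1,\dots,m\}$.
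The inputs are random variables $X_1,\dots,X_n$, and the public output is $O=f(X_1,\dots,X_n)$ for a function $f\colon\lr{1}{m}^n\to\lr{1}{m}$.
All our results are stated under the prior used in \cite{auctions}.

\begin{assumption}
\label{ass:uni}
The inputs $X_1,\dots,X_n$ are independent and uniform on $\lr{1}{m}$.
\end{assumption}

Fix a \emph{targeted} input $X=X_j$.
Its conditional vulnerability and conditional min-entropy are:
\[
\V=\sum_o p(O=o)\cdot\max_x p(X=x\mid O=o),
\qquad
\HH(X\mid O)=-\log\V,
\]
where $o$ ranges over the possible outputs.

A \emph{strategy} is a function $g\colon\lr{1}{m}\to\lr{1}{m}$, which assigns a guess to each output.
We have $\V=\sum_o\max_x p(X=x,\,O=o)$, and choosing one $x$ for each $o$ amounts to choosing a strategy. Hence:
\begin{equation}
\label{eq:guess}
\V=\max_g\ p\bigl(X=g(O)\bigr).
\end{equation}

\section{Digital Goods Auctions}
\label{sec:digital}

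Each of $n$ buyers submits a bid, and buys one item if the price does not exceed that bid.
The seller picks the price with the highest revenue, preferring the lowest such price if there are several.
Formally, as in \cite[Algorithm~1]{auctions}, sort the bids as $x_{(1)}\ge\dots\ge x_{(n)}$, let $k$ be the largest index that maximises $k\cdot x_{(k)}$, and set $f(x_1,\dots,x_n)=x_{(k)}$.

As $f$ sorts its inputs and then returns an entry of the sorted list, it has the following two properties.
\begin{itemize}
\item \textbf{Symmetry:} permuting the inputs does not change the output.
\item \textbf{Selection:} the output equals at least one of the inputs.
\end{itemize}
Nothing else about $f$ will be used.

\section{Bounding the Input Vulnerability}
\label{sec:bound}

We now count the bids that a guess matches.

\begin{lemma}
\label{lem:main}
Under Assumption~\ref{ass:uni}, if $f$ satisfies Symmetry and Selection, then:
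\[
1+\frac{n-1}{m^{n-1}}
\ \le\ n\cdot p(X=O)
\ \le\ n\cdot\V
\ \le\ 1+\frac{n(n-1)}{2m}.
\]
\end{lemma}

\begin{proof}
For a strategy $g$, let $K_g$ be the number of indices $i$ such that $X_i=g(O)$.
Exchanging $X_i$ with the targeted input changes neither the joint distribution of the inputs nor, by Symmetry, the output.
So the $n$ events $X_i=g(O)$ are equally likely, and:
\begin{equation}
\label{eq:count}
n\cdot p\bigl(X=g(O)\bigr)=\E[K_g].
\end{equation}

\ourparagraph{Upper bound}
Let $T$ be the number of pairs $i<i'$ such that $X_i=X_{i'}$.
If $K_g\ge1$, the first input that equals $g(O)$ forms such a pair with each of the other $K_g-1$.
Thus $K_g\le 1+T$ always holds.
Each of the $n(n-1)/2$ pairs is tied with probability $1/m$, so:
\[ \E[K_g]\le 1+\frac{n(n-1)}{2m}. \]
As $g$ is arbitrary, Equations (\ref{eq:guess}) and (\ref{eq:count}) give the last inequality.

\ourparagraph{Lower bound}
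Take $g(o)=o$.
By Selection, $K_g\ge1$ always holds, and $K_g=n$ when all the inputs are equal, which has probability $1/m^{n-1}$. So:
\[ \E[K_g]\ge 1+\frac{n-1}{m^{n-1}}. \]
Equation (\ref{eq:count}) gives the first inequality, and Equation (\ref{eq:guess}) gives the second.
\end{proof}

\section{Two and Three-Party Auctions}
\label{sec:small}

With two parties, the two bounds coincide, and we recover \cite[Theorem~1]{auctions}.

\begin{theorem}
\label{thm:two}
In a two-party auction under Assumption~\ref{ass:uni}, for every $m\ge1$:
\[ \HH(X\mid O)=-\log\frac{m+1}{2m}. \]
\end{theorem}

\begin{proof}
For $n=2$, Lemma~\ref{lem:main} gives $2\V=1+1/m$.
\end{proof}

With three parties, we obtain the main theorem \cite[Theorem~2]{auctions} together with an explicit error term.

\begin{theorem}
\label{thm:three}
In a three-party auction under Assumption~\ref{ass:uni}, for every $m\ge1$:
\[ \log3-\log\left(1+\frac3m\right)\ \le\ \HH(X\mid O)\ \le\ \log3. \]
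In particular, $\HH(X\mid O)=\log3+\cO(1/m)$.
\end{theorem}

\begin{proof}
For $n=3$, Lemma~\ref{lem:main} gives $1\le3\V\le1+3/m$.
Take logarithms, and note that $\log(1+3/m)=\cO(1/m)$.
\end{proof}

\section{Multi-Party Auctions}
\label{sec:multi}

A larger number of parties calls for no further work.

\begin{theorem}
\label{thm:multi}
In an $n$-party auction under Assumption~\ref{ass:uni}, for all $n,m\ge1$:
\[ \log n-\log\left(1+\frac{n(n-1)}{2m}\right)\ \le\ \HH(X\mid O)\ \le\ \log n. \]
In particular, for fixed $n$, we have $\HH(X\mid O)=\log n+\cO(1/m)$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Take logarithms in $1\le n\V\le1+n(n-1)/(2m)$, which holds by Lemma~\ref{lem:main}.
\end{proof}

This proves \cite[Conjecture~1]{auctions}.
The second conjecture of that paper concerns the number $c_n(m)$ of tuples in $\lr{1}{m}^n$ such that $f(x_1,\dots,x_n)=x_1$.
It asserts that $c_n(m)=a_nm^n+\cO(m^{n-1})$ for some positive rational $a_n$.
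This holds with $a_n=1/n$.

\begin{corollary}
For the auction function $f$ and all $n,m\ge1$:
\[ \frac{m^n}{n}\ \le\ c_n(m)\ \le\ \frac{m^n}{n}+\frac{n-1}{2}\,m^{n-1}. \]
\end{corollary}

\begin{proof}
Under Assumption~\ref{ass:uni}, we have $c_n(m)=m^n\cdot p(X_1=O)$.
Apply Lemma~\ref{lem:main} with $X=X_1$.
\end{proof}

\section{Discussion}
\label{sec:discu}

The proof shows that the limit $\log n$ does not come from revenue maximisation.
Under Assumption~\ref{ass:uni}, Theorems~\ref{thm:two}--\ref{thm:multi} hold for every rule that satisfies Symmetry and Selection, such as announcing the highest bid, the second highest, or any other order statistic.
A designer who wants a larger limit has to give up one of these two properties.

Ah-Fat and Huth also raise the possibility that an attacker with limited computational power may be unable to reach the success probability $1/n$.
By Lemma~\ref{lem:main}, he reaches it by simply repeating the price.

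The longer analysis in \cite{auctions} has two by-products that our argument neither needs nor reproves: this guess is exactly optimal for the auction, and the three-party vulnerability can be written as an exact sum of $m$ terms.
We also note that our two bounds are close when $m$ is large compared with $n^2$. They do not determine the vulnerability when there are many bidders and few possible bids.

\section{Conclusion}
\label{sec:conclu}

We have studied how well one of $n$ independent uniform bids can be guessed from the price of a digital goods auction.
Any guess matches at most one bid more than there are tied pairs, and the price matches at least one.
By symmetry, this leads to the exact two-party formula, the three-party estimate, and the limit $\log n$ for every fixed number of parties.

\end{document}
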